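# Should You Ask Your Colleagues About the Machine? You May Never Agree.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) who verifies a machine's predictions only when she acts may hesitate forever about whether the machine outperforms her (de Véricourt and Gurkan 2023). We ask what happens when several such DMs use the same machine and share their verified cases along a symmetric network. For generic workloads, we determine the possible long-run outcomes exactly. Suppose that the machine is better and that prevalence is low enough for an isolated DM to hesitate. All DMs then keep hesitating if and only if the matrix of sharing weights is positive semidefinite. In a connected unweighted network, this means that no link is missing. In general, log-odds per period converge almost surely, and their possible limits correspond exactly to the stable equilibria of a public goods game on the network. The DMs never all learn the truth. In large, well-mixed unweighted networks, nearly all of them become certain, and they split between the right and the wrong conclusion in an explicit proportion. When the machine is worse and prevalence is high, every DM becomes certain, and we characterize the groups in which mistaken trust can last.

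*Key words:* verification bias, human-machine interaction, social learning, networks, oscillating random walk

## 1. Introduction

A physician who uses a diagnostic machine learns whether it was right only if she orders the biopsy. De Véricourt and Gurkan (2023) show that this verification bias can keep her from ever learning the machine's quality. If the machine is better than she is and the disease is rare, her belief oscillates forever. If the machine is worse and the disease is common, she may become certain that it is better.

Physicians seldom work alone, however. They review cases together, and each of them sees some of her colleagues' biopsy results. Does this sharing help them find out whether the machine is better? Does it at least lead them to agree?

To answer these questions, we place the DMs of that paper on a symmetric network and let each one update on her neighbors' verified cases as well as her own. The DMs have the same skill and preferences. They may also have the same prior, and they never misreport.

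We find that sharing can turn hesitation into permanent disagreement. Consider a better machine and a rare disease. A DM who follows the machine verifies only its positive predictions, and at low prevalence these reflect badly on it. A DM who follows her own judgment also verifies some negative predictions, and her cases reflect well on it. Thus, *believers produce bad news about the machine, and skeptics produce good news*. An isolated DM consumes her own news, so she keeps changing her mind. In a network, believers can supply the evidence that keeps skeptics skeptical, and skeptics can do the same for believers.

We make this precise in three results. Theorem 1 shows that collective hesitation is stable exactly when the sharing matrix is positive semidefinite. Theorem 2, our main result, identifies every outcome that has positive probability, for all workloads outside finitely many hyperplanes. Under the same condition, Theorem 3 bounds the share of DMs who learn the truth, and pins it down in well-mixed unweighted networks.

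These results imply that a few missing links can change the outcome entirely. If everyone sees every case, everyone hesitates. Suppose instead that the DMs are paired and that each one misses only her partner's cases. For generic workloads, all but at most two DMs then become certain, and in a large group they form two opposing camps (Corollary 3).

## 2. Literature Review

Our work extends de Véricourt and Gurkan (2023), who study a single DM. Her log-odds form a variant of the oscillating random walk of Kemperman (1974). Ours form a multidimensional walk whose drift depends on the signs of all coordinates.

The information structure follows Bala and Goyal (1998), in which myopic agents learn from their neighbors' outcomes and draw no inference from their choices. There, connectedness is a force toward conformity. Under verification bias it can have the opposite effect. Bohren and Hauser (2021) obtain lasting disagreement among agents who hold different misspecified models, whereas our DMs all hold the same one. Esponda et al. (2021) and Fudenberg et al. (2021) give general results on the limits of misspecified learning by one agent. Bos and Bosi (2026) study costly verification of AI output as a network game with complementarities. In our model verification is a by-product of acting, and the game emerges from the learning process.

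That game is known. For a better machine, it is a public goods game of the kind studied by Bramoullé and Kranton (2007) and Bramoullé et al. (2014). We take from the latter the quadratic potential and the link between stability and the lowest eigenvalue. For a worse machine, the equilibria are described by the cohesive sets of Morris (2000). Our contribution is to prove that the learning process converges to these equilibria and selects exactly the stable ones.

Finally, related stability criteria appear for inhibitory neural networks (Cottrell 1992, Karpelevich et al. 1995) and for reversible interacting walks (Janson et al. 2019). Theorem 1 is a criterion of this kind, and our method of freezing some coordinates follows Fayolle et al. (1995). Standard results on avoiding unstable limits concern smooth drifts (Pemantle 1990) or deterministic dynamics from almost every initial condition (Swenson et al. 2018). Our drift is discontinuous at the very points that must be excluded. It also need not be monotone in the belief, and the sharing matrix may be singular. We therefore give a direct proof.

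## 3. Model Description

### 3.1. Tasks and Decisions

A set $N=\{1,\dots,n\}$ of DMs uses one machine. In each period, DM $i$ receives a task with probability $\lambda_i\in(0,1]$, which we call her *workload*. Arrivals, tasks and signals are independent across DMs and periods.

Each task is as in de Véricourt and Gurkan (2023). It requires action ($\Theta=\mathsf A$) with probability $p\in(0,1)$ and does not ($\Theta=\mathsf{NA}$) otherwise. The DM and the machine produce signals $s^{\mathsf H},s^{\mathsf M}\in\{+,-\}$, which are independent given $\Theta$. The DM's sensitivity and specificity are $(\alpha^{\mathsf H},\beta^{\mathsf H})$. The machine's are $(\alpha^\Gamma,\beta^\Gamma)$, where its unknown type $\Gamma$ is better ($\mathsf B$) or worse ($\mathsf W$). These parameters lie in $(0,1)$, and we assume $\alpha^{\mathsf B}>\alpha^{\mathsf W}$ and $\beta^{\mathsf B}>\beta^{\mathsf W}$. We write $\bar a=1-a$.

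Let $b_{i,t}$ be DM $i$'s belief that $\Gamma=\mathsf B$, and let $L_{i,t}=\log(b_{i,t}/\bar b_{i,t})$. Priors in $(0,1)$ are arbitrary. A DM acts when her posterior probability of $\mathsf A$ is at least $r$. We keep the Informativeness and Substitution assumptions of that paper. Together with its Lemma 1, they yield the following property, which is all that we use.

**Decision rule.** A DM acts if both signals are positive and does not act if both are negative. Moreover, there is $\ell<\infty$ such that she follows the machine when her log-odds exceed $\ell$, and follows her own signal when they are below $-\ell$.

### 3.2. Sharing Verified Cases

The type $\Theta$ is revealed only when the DM acts. The *evidence* that DM $i$ produces in period $t$ is

$$\xi_{i,t}=\log\frac{\mathbb P^{\mathsf B}(s^{\mathsf M}\mid\Theta)}{\mathbb P^{\mathsf W}(s^{\mathsf M}\mid\Theta)}$$

if she acts on a task, and $\xi_{i,t}=0$ otherwise. Sharing is described by a symmetric matrix $G=(g_{ij})$ with $g_{ii}=1$ and $g_{ij}\in[0,1]$. Beliefs are updated at the end of each period, so that

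$$L_t=L_0+GX_t,\qquad X_t\triangleq\xi_1+\dots+\xi_t. \tag{1}$$

DMs $i\ne j$ are *linked* if $g_{ij}>0$. The network is *unweighted* if every $g_{ij}$ is 0 or 1. In that case, (1) applies the original updating rule to every verified case that a DM sees. Weights below one let her discount second-hand cases.

DM $i$ is a *believer* if $b_{i,t}\to1$ and a *skeptic* if $b_{i,t}\to0$. In both cases she *becomes certain*. She *hesitates* if $\liminf b_{i,t}=0$ and $\limsup b_{i,t}=1$. All probabilities below are computed under the true type $\Gamma$.

## 4. Benchmarks

### 4.1. No Sharing

The expected evidence per task of a DM who follows the machine is

$$\mu^{\mathsf M}=p\alpha^\Gamma\log\frac{\alpha^{\mathsf B}}{\alpha^{\mathsf W}}+\bar p\bar\beta^\Gamma\log\frac{\bar\beta^{\mathsf B}}{\bar\beta^{\mathsf W}}.$$

It has the sign of $p-p^\Gamma$ for a threshold $p^\Gamma\in(0,1)$. We assume throughout that $p\neq p^\Gamma$. For a DM who follows her own signal, the expected evidence is

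$$\mu^{\mathsf H}=p\alpha^{\mathsf H}\Big[\alpha^\Gamma\log\frac{\alpha^{\mathsf B}}{\alpha^{\mathsf W}}+\bar\alpha^\Gamma\log\frac{\bar\alpha^{\mathsf B}}{\bar\alpha^{\mathsf W}}\Big]+\bar p\bar\beta^{\mathsf H}\Big[\beta^\Gamma\log\frac{\beta^{\mathsf B}}{\beta^{\mathsf W}}+\bar\beta^\Gamma\log\frac{\bar\beta^{\mathsf B}}{\bar\beta^{\mathsf W}}\Big].$$

By Gibbs' inequality, $\mu^{\mathsf H}$ is positive if $\Gamma=\mathsf B$ and negative if $\Gamma=\mathsf W$. Theorems 3 and 4 of de Véricourt and Gurkan (2023) identify two regimes in which an isolated DM fails to learn.

- *Hesitation regime:* $\Gamma=\mathsf B$ and $p<p^{\mathsf B}$, so that $\mu^{\mathsf M}<0<\mu^{\mathsf H}$. Her belief oscillates.
- *Lock-in regime:* $\Gamma=\mathsf W$ and $p>p^{\mathsf W}$, so that $\mu^{\mathsf H}<0<\mu^{\mathsf M}$. Her belief converges to a Bernoulli random variable.

In the remaining cases she learns correctly, and sharing does no harm.

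**Proposition 1.** *If $\Gamma=\mathsf B$ and $p>p^{\mathsf B}$, or if $\Gamma=\mathsf W$ and $p<p^{\mathsf W}$, then $b_{i,t}\to1_{\{\Gamma=\mathsf B\}}$ almost surely for every DM, on every network and for all workloads.*

We focus from now on on the two failure regimes, and define

$$\theta\triangleq\frac{\mu^{\mathsf H}}{\mu^{\mathsf H}-\mu^{\mathsf M}}\in(0,1),\qquad\sigma\triangleq\operatorname{sign}(\mu^{\mathsf H}-\mu^{\mathsf M}).$$

A DM who follows the machine on a fraction $\theta$ of her tasks, and herself on the rest, produces no net evidence.

### 4.2. Full Sharing and Its Fragility

If everyone sees every case, the group behaves much like one DM. The next result shows how far this extends.

**Theorem 1.** *Consider the hesitation regime with arbitrary workloads.*

1. *If $G$ is positive semidefinite, then almost surely every DM hesitates.*
2. *Otherwise, $\liminf_{t\to\infty}\max_i|L_{i,t}|/t>0$ almost surely.*

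*A connected unweighted network falls under part 1 if and only if it is complete.*

For instance, suppose that all links carry the same weight $\omega$, and let $\nu<0$ be the lowest eigenvalue of the adjacency matrix. Then part 1 applies exactly when $\omega\le1/|\nu|$.

## 5. Main Set-up

### 5.1. Long-Run Outcomes

Let $x_i\in[0,1]$ stand for DM $i$'s reliance on the machine. The corresponding rates of evidence and of change in log-odds are

$$z_i(x)\triangleq\lambda_i\big(x_i\mu^{\mathsf M}+\bar x_i\mu^{\mathsf H}\big),\qquad v(x)\triangleq Gz(x).$$

Let $D_i=\sum_jg_{ij}\lambda_j$ and $P_{ij}=g_{ij}\lambda_j/D_i$. Thus, $(Px)_i$ is the average reliance in $i$'s neighborhood, herself included, and

$$v_i(x)=(\mu^{\mathsf M}-\mu^{\mathsf H})\,D_i\,\big((Px)_i-\theta\big). \tag{2}$$

For $S,F\subseteq N$, we write $G_{S,F}$ for the submatrix with rows $S$ and columns $F$, and $G_S$ for $G_{S,S}$.

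**Definition 1.** A profile $x\in[0,1]^n$ is an *equilibrium* if $x_i=1$ whenever $v_i(x)>0$, and $x_i=0$ whenever $v_i(x)<0$. It is *stable* if the set $S=\{i:v_i(x)=0\}$ is empty or $\sigma G_S$ is positive semidefinite.

In the hesitation regime, put $a_i=\lambda_i\bar x_i$. By (2), $x$ is an equilibrium exactly when each $a_i$ is the point of $[0,\lambda_i]$ closest to $\bar\theta D_i-\sum_{j\ne i}g_{ij}a_j$. These are the best replies of a public goods game in which the public good is relying on one's own judgment.

We need to rule out certain exact ties. Call a pair $(x,S)$ *balanced* if $v_i(x)=0$ for $i\in S$ and $x_j\in\{0,1\}$ for $j\notin S$. Call it *nondegenerate* if, in addition, $\operatorname{rank}G_{S,F}=\operatorname{rank}G_{S,N}$, where $F=\{j:0<x_j<1\}$. Workloads are *regular* if every balanced pair is nondegenerate.

**Lemma 1.** *For any network, all workload vectors outside a finite union of hyperplanes are regular.*

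We can now state our main result.

**Theorem 2.** *Consider either failure regime with regular workloads. Then $L_t/t$ converges almost surely to a random vector $v^*$ that takes finitely many values. Moreover:*

1. *$\mathbb P(v^*=v)>0$ if and only if $v=v(x)$ for a stable equilibrium $x$.*
2. *Almost surely, DM $i$ is a believer if $v_i^*>0$, is a skeptic if $v_i^*<0$, and hesitates if $v_i^*=0$.*

The set of possible outcomes therefore does not depend on the priors. Nor does it depend on how the DMs resolve conflicting signals at intermediate beliefs.

### 5.2. When the Machine Is Better

**Corollary 1.** *In the hesitation regime with regular workloads, the following hold almost surely.*

1. *Every believer is linked to a DM who is not a believer, and every skeptic is linked to a DM who is not a skeptic.*
2. *Some DM becomes certain if and only if $G$ is not positive semidefinite.*
3. *In an unweighted network, two linked DMs who both hesitate see exactly the same cases.*

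Hence, a DM can learn the truth only if one of her colleagues does not.

**Example.** Three DMs with equal workloads sit on an unweighted line. Take $p=r=0.15$. Let sensitivity and specificity both equal $0.9$ for the DMs, $0.95$ for type $\mathsf B$ and $0.8$ for type $\mathsf W$. The machine is better, and $\theta\approx0.375$. A direct check shows that the workloads are regular and that the equilibria are $(\theta,\theta,\theta)$, $(0,1,0)$ and $(2\theta,0,2\theta)$. Only the first is unstable, so exactly two outcomes are possible. In one, the middle DM learns the truth and her colleagues become certain of the opposite. In the other, her colleagues hesitate while she becomes certain that the machine is worse, although she sees every verified case.

### 5.3. When the Machine Is Worse

**Corollary 2.** *In the lock-in regime with regular workloads, almost surely every DM becomes certain. A set $I\subseteq N$ is the set of believers with positive probability if and only if*

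$$\sum_{j\in I}P_{ij}>\theta\ \text{ for all }i\in I\qquad\text{and}\qquad\sum_{j\in I}P_{ij}<\theta\ \text{ for all }i\notin I.$$

Mistaken trust thus lasts in groups that mostly learn from their own members, where $\theta$ sets the required share. The set $I=N$ always qualifies, so no network removes the risk that everyone trusts a worse machine.

## 6. Implications

We now ask how many DMs learn that a better machine is better. We measure groups of DMs by the probability vector $\pi_i\propto\lambda_iD_i$. This is a head count when workloads are equal and all $D_i$ coincide. The matrix $P$ is reversible with respect to $\pi$, so its eigenvalues are real. Let $\rho\ge0$ be the smallest number such that they are all at least $-\rho$. Let $\tau$ be the maximum over $i$ of $\sum_jP_{ij}$, where the sum runs over the DMs $j$ whose row of $G$ equals that of $i$.

**Theorem 3.** *In the hesitation regime with regular workloads, the following hold almost surely.*

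1. *On every network,*
$$\pi(\text{believers})\le\frac1{2-\theta}\qquad\text{and}\qquad\pi(\text{skeptics})\le\frac1{1+\theta}.$$
*Neither constant can be lowered, even for unweighted networks.*
2. *On every unweighted network, the DMs who hesitate have mass at most $\rho+\tau$, and*
$$|\pi(\text{believers})-\theta|\le\tfrac12\sqrt\rho+\rho+\tau,\qquad|\pi(\text{skeptics})-\bar\theta|\le\tfrac12\sqrt\rho+\rho+\tau.$$

To interpret part 2, suppose that each DM has $k$ links and that no two DMs see the same cases. At equal workloads, $\tau=1/(k+1)$ and $\rho=(|\nu|-1)/(k+1)$. Both vary continuously with the workloads, and both are small when $k$ is large and $|\nu|/k$ is small. Nearly everyone then becomes certain, and a share close to $\theta$ is right. The same $\theta$ is the fraction of time that an isolated DM follows the machine when her decision rule has no intermediate region. In this sense, sharing converts one DM's swings over time into a lasting split across DMs.

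This split can arise even when the DMs see almost the same evidence.

**Corollary 3.** *Consider the hesitation regime with regular workloads and $n\ge4$ DMs grouped in pairs. Suppose that $g_{ij}=0$ if $i$ and $j$ are partners, and $g_{ij}=1$ otherwise. Let $\Lambda=\sum_i\lambda_i$. Almost surely, at most two DMs hesitate, the total workload of the believers is within 3 of $\theta\Lambda$, and that of the skeptics is within 3 of $\bar\theta\Lambda$.*

## 7. Conclusion

Sharing verified cases does not repair verification bias. With a better machine and low prevalence, it either preserves hesitation or leaves some DMs certain while their colleagues doubt or contradict them. Entrenched disagreement among equally skilled users is therefore no proof that some of them are prejudiced against the machine.

Our analysis has three limits. It relies on the symmetry of $G$, and it excludes the boundary case $p=p^\Gamma$. In addition, Theorem 2 and its consequences make no claim on the hyperplanes of Lemma 1, which for some networks contain the equal-workload vector. One-way sharing and the probabilities of the different stable outcomes remain open.

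## Appendix A: Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{col}$ for the column space, $B^\dagger$ for the pseudoinverse of a matrix $B$, and $C$ for constants that may change from line to line. Let $\mathcal F_t$ be the history up to period $t$, and define

$$m_t\triangleq\mathbb E[\xi_{t+1}\mid\mathcal F_t],\qquad M_t\triangleq X_t-\sum_{s<t}m_s.$$

Then $M_t$ is a martingale with bounded increments. Furthermore, $m_{i,t}=\lambda_i\mu^{\mathsf M}$ if $L_{i,t}>\ell$, and $m_{i,t}=\lambda_i\mu^{\mathsf H}$ if $L_{i,t}<-\ell$.

*Proof of Lemma 1.* Consider the pairs of sets $F\subseteq S$ with $\operatorname{rank}G_{S,F}<\operatorname{rank}G_{S,N}$. For each of them, fix $w\in\mathbb R^S$ such that the row vector $u=w^\top G_{S,N}$ is nonzero and vanishes on $F$. A degenerate balanced pair with these sets satisfies

$$0=w\cdot v_S(x)=\sum_{j\notin F}u_j\lambda_j\mu_j,\qquad\mu_j\in\{\mu^{\mathsf M},\mu^{\mathsf H}\}.$$

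Since $\mu^{\mathsf M}$ and $\mu^{\mathsf H}$ are nonzero, this is one of finitely many nontrivial linear equations in $\lambda$. Q.E.D.

**Lemma 2.** *Let $(x,S)$ be balanced and nondegenerate. Then $\operatorname{col}G_{S,N}=\operatorname{col}G_S$, and*

$$\|Gy\|\le C\big(\|(Gy)_S\|+\|y_{N\setminus S}\|\big)\quad\text{for all }y\in\mathbb R^n. \tag{3}$$

*Moreover, there is a profile $x'$ that agrees with $x$ outside $S$ and satisfies $x'_S\in(0,1)^S$ and $v(x')=v(x)$.*

*Proof of Lemma 2.* The column spaces agree because $F\subseteq S$. Suppose that $y_{N\setminus S}=0$ and $(Gy)_S=0$. Then $y_S$ is orthogonal to $\operatorname{col}G_S=\operatorname{col}G_{S,N}$, so $Gy=0$ by symmetry. Thus, the linear map $y\mapsto Gy$ vanishes on the kernel of $y\mapsto((Gy)_S,y_{N\setminus S})$, which gives (3).

To obtain $x'$, move the coordinates in $S\setminus F$ slightly into $(0,1)$. The rank condition lets us cancel the effect on $v_S$ by a small change of the coordinates in $F$. By (3), the rest of $v$ is also unchanged. Q.E.D.

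The remaining lemmas use two devices.

*Frozen processes.* Fix $S\subseteq N$ and $e\in\{0,1\}^{N\setminus S}$. In the *$(S,e)$-process*, each DM $j\notin S$ always follows the machine if $e_j=1$ and always follows herself if $e_j=0$. The DMs in $S$ use the decision rule, and all beliefs evolve by (1). The actual process corresponds to $S=N$. We define the compact convex set

$$K_{S,e}\triangleq\{v(x):x\in[0,1]^n,\ x_{N\setminus S}=e\},$$

and write $K$ for this set when $S=N$.

*Steering.* Whatever her belief, a DM who receives two positive signals produces $\log(\alpha^{\mathsf B}/\alpha^{\mathsf W})>0$ or $\log(\bar\beta^{\mathsf B}/\bar\beta^{\mathsf W})<0$, depending on $\Theta$. With two negative signals, she produces 0. These three events have positive probabilities that do not depend on the state. Hence, for every $y\in\mathbb R^n$ and every sufficiently large $T$, there is $\kappa>0$ with the following property. From any state of any frozen process, the increment of $X$ over the next $T$ periods lies within $C$ of $y$ with probability at least $\kappa$. Here $C$ does not depend on $y$ or $T$.

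**Lemma 3.** *Observe an $(S,e)$-process every $T$ periods, set $U_k=L_{kT}$, and let $\mathcal C=\{L:\|L_S\|\le R\}$. Let $f$ be a Lipschitz function of $L_S$ such that*

- *$\mathbb E[f(U_{k+1})-f(U_k)\mid U_k]\ge\gamma>0$ whenever $U_k\notin\mathcal C$, and*
- *$f(jGy)\to\infty$ as $j\to\infty$, for some $y\in\mathbb R^n$.*

*Then the expected number of visits of $U_k$ to $\mathcal C$ is bounded by a constant determined by $f,y,\gamma,R$ and $T$. Moreover, $\liminf f(U_k)/k\ge\gamma$ almost surely.*

*Proof of Lemma 3.* The increments of $f(U_k)$ are bounded. So, for small $\eta>0$, $e^{-\eta f(U_k)}$ is a supermartingale until the next visit to $\mathcal C$. Choose $H$ with $\exp(-\eta(H-\sup_{\mathcal C}f))\le1/2$. By optional stopping, a process started where $f\ge H$ avoids $\mathcal C$ forever with probability at least $1/2$.

Steering toward $jy$ for large $j$ takes the process from any state in $\mathcal C$ to $\{f\ge H\}$ in some fixed number $k_0$ of steps, with probability at least some $\kappa>0$. Thus, after each visit, there is probability at least $\kappa/2$ that no visit occurs $k_0$ or more steps later. The expected number of visits is therefore at most $2k_0/\kappa$. The last claim follows from the strong law for martingales. Q.E.D.

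The next lemma shows that the intermediate decision rule has no effect on the attainable long-run rates. This is not immediate. Its drift may lie outside the interval between $\mu^{\mathsf M}$ and $\mu^{\mathsf H}$, and a DM may use it a positive fraction of the time.

**Lemma 4.** *If the workloads are regular, then every $(S,e)$-process satisfies*

$$\lim_{t\to\infty}\ \sup_{L_0\in\mathbb R^n}\mathbb E\operatorname{dist}\Big(\frac{L_t-L_0}{t},\,K_{S,e}\Big)=0. \tag{4}$$

*In addition, the actual process satisfies $\operatorname{dist}(L_t/t,K)\to0$ almost surely.*

*Proof of Lemma 4.* We use induction on $|S|$. For $S=\emptyset$, (4) holds because $\mathbb E\|M_t\|=O(\sqrt t)$.

Let $S\neq\emptyset$ and fix a small $\varepsilon>0$. Choose $T$ such that the supremum in (4) at time $T$ is at most $\varepsilon$ for every process obtained by freezing one more DM. Then choose $R$ so large that, when $\|L_S\|>R$, some DM in $S$ must remain above $\ell$ or below $-\ell$ for the next $T$ periods. Define $U_k$ and $\mathcal C$ as in Lemma 3, and let

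$$\delta_k\triangleq\operatorname{dist}\big((U_{k+1}-U_k)/T,\ K_{S,e}\big).$$

These variables are bounded. A block of $T$ periods that starts outside $\mathcal C$ evolves as a process with one more frozen DM, and the set associated with that process is contained in $K_{S,e}$. Hence,

$$\mathbb E[\delta_k\mid U_k]\le\varepsilon\quad\text{whenever }U_k\notin\mathcal C. \tag{5}$$

By convexity, the distance from the increment of $L$ over $t$ periods to $tK_{S,e}$ is subadditive over consecutive time intervals. It remains to control the blocks that start in $\mathcal C$.

*Case 1: some $x$ with $x_{N\setminus S}=e$ has $v_S(x)=0$.* Then $(x,S)$ is balanced, and hence nondegenerate. Let $k_1\le k_2$ be the first and last indices in $\{0,\dots,k\}$ at which $U$ lies in $\mathcal C$. If there are none, all blocks start outside $\mathcal C$. Otherwise, put

$$y=X_{k_2T}-X_{k_1T}-(k_2-k_1)T\,z(x).$$

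Then $Gy=U_{k_2}-U_{k_1}-(k_2-k_1)T\,v(x)$, so $\|(Gy)_S\|\le2R$. Outside $S$, the vector $y$ is an increment of $M$. By (3),

$$\|Gy\|\le C\Big(R+\max_{t\le kT}\|M_t\|\Big).$$

The right-hand side has expectation $O(R+\sqrt{kT})$ by Doob's inequality. Since $v(x)\in K_{S,e}$, this controls the whole stretch from $k_1$ to $k_2$. All other blocks, with at most one exception, start outside $\mathcal C$. By (5), the expectation in (4) at time $kT$ is at most $\varepsilon+o(1)$ as $k\to\infty$, uniformly in $L_0$.

*Case 2: there is no such $x$.* By separation, there are $\gamma>0$ and a unit vector $w$ supported on $S$ such that $w\cdot u\ge2\gamma$ for all $u\in K_{S,e}$. Neither depends on $\varepsilon$, so we may assume $\varepsilon\le\gamma$. By (5), $f(L)=w\cdot L$ has drift at least $\gamma T$ per block outside $\mathcal C$. Also, $Gw\ne0$ because $(Gw)\cdot z(x)=w\cdot v(x)>0$ for any $x$ with $x_{N\setminus S}=e$. Lemma 3 therefore applies with $y=Gw$. The expected number of blocks that start in $\mathcal C$ is bounded, and we again obtain the bound $\varepsilon+o(1)$.

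Times that are not multiples of $T$ add a vanishing error, and $\varepsilon$ is arbitrary. This proves (4).

For the last claim, take $S=N$ and choose $T$ such that the supremum in (4) is at most $\varepsilon$. The strong law for martingales gives $\limsup k^{-1}\sum_{j<k}\delta_j\le\varepsilon$ almost surely. Subadditivity concludes the proof. Q.E.D.

**Lemma 5.** *Consider a failure regime, and let $(x,S)$ be balanced and nondegenerate with $S\ne\emptyset$. Start the $(S,x_{N\setminus S})$-process from any state in $L_0+\operatorname{col}G$.*

1. *If $\sigma G_S$ is positive semidefinite, then almost surely every DM in $S$ hesitates. Moreover, there is $\eta>0$ such that $\mathbb Ee^{\eta\|L_{S,t}\|}$ is bounded, uniformly in $t$ and over starting states whose $S$-coordinates lie in a given bounded set.*
2. *Otherwise, $\liminf\|L_{S,t}\|/t>0$ almost surely.*

*Proof of Lemma 5.* By Lemma 2, we may assume $x_S\in(0,1)^S$. Let $Y_t$ be the orthogonal projection of $L_{S,t}$ on $\operatorname{col}G_S$. Since $\operatorname{col}G_{S,N}=\operatorname{col}G_S$, the difference $L_{S,t}-Y_t$ is a constant determined by $L_0$.

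*Step 1.* We have $m_t=z(x)$ outside $S$, and $v_S(x)=0$. The drift of $Y_t$ is therefore the bounded vector

$$d_t\triangleq\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]=G_S\,(m_t-z(x))_S.$$

Let $q(Y)=\frac\sigma2Y^\top G_S^\dagger Y$. Then $\nabla q(Y_t)\cdot d_t=\sigma Y_t\cdot(m_t-z(x))_S$. For $i\in S$,

$$\sigma(m_{i,t}-z_i(x))=\begin{cases}-\lambda_i|\mu^{\mathsf M}-\mu^{\mathsf H}|\,\bar x_i&\text{if }L_{i,t}>\ell,\\ \ \ \,\lambda_i|\mu^{\mathsf M}-\mu^{\mathsf H}|\,x_i&\text{if }L_{i,t}<-\ell.\end{cases}$$

Because $0<x_i<1$, there is $\gamma>0$ such that

$$\nabla q(Y_t)\cdot d_t\le-\gamma\|Y_t\|\quad\text{whenever }\|Y_t\|\text{ is large}. \tag{6}$$

Below we use functions $f$ on $\operatorname{col}G_S$ that are smooth away from 0 and positively homogeneous of degree one. Such a function is Lipschitz, and its Hessian is $O(1/\|Y\|)$. The drift of $f(Y_t)$ is thus $\nabla f(Y_t)\cdot d_t+O(1/\|Y_t\|)$.

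*Step 2.* Suppose that $\sigma G_S$ is positive semidefinite. Then $f=\sqrt q$ is a norm on $\operatorname{col}G_S$. By (6), its drift is below a negative constant outside a ball, and its increments are bounded. As in Hajek (1982), a Taylor expansion gives $\eta',\eta''>0$ such that

$$\mathbb E\big[e^{\eta'f(Y_{t+1})}\mid\mathcal F_t\big]\le(1-\eta'')\,e^{\eta'f(Y_t)}+C.$$

Iterating yields the moment bound. The negative drift also implies that $Y_t$ returns to the ball infinitely often.

Fix $i\in S$ and $H>0$. From the ball, steering $X_i$ takes $L_i$ above $H$ with probability bounded away from zero, because $g_{ii}=1$. The same holds for taking $L_i$ below $-H$. By the conditional Borel-Cantelli lemma, both happen infinitely often. Hence DM $i$ hesitates.

*Step 3.* Suppose that $\sigma G_S$ is not positive semidefinite. For $\varepsilon>0$, define

$$J(Y)\triangleq q(Y)^2+\varepsilon^2\|Y\|^4,\qquad f(Y)\triangleq-q(Y)\,J(Y)^{-1/4},\qquad f(0)\triangleq0.$$

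Differentiating gives

$$\nabla f=J^{-5/4}\Big[-\big(\tfrac12q^2+\varepsilon^2\|Y\|^4\big)\nabla q+\varepsilon^2q\,\|Y\|^2\,Y\Big].$$

Note that $\frac12q^2+\varepsilon^2\|Y\|^4\ge J/2$ and $\varepsilon^2|q|\|Y\|^2\le\varepsilon J/2$. Together with (6) and $\|d_t\|\le C$, these bounds give, for large $\|Y_t\|$,

$$\nabla f(Y_t)\cdot d_t\ge\tfrac12(\gamma-\varepsilon C)\,\|Y_t\|\,J(Y_t)^{-1/4}.$$

Take $\varepsilon=\gamma/(2C)$. Since $J^{1/4}$ is at most a constant times $\|Y\|$, the drift of $f(Y_t)$ exceeds a positive constant outside a ball.

Finally, choose $y$ supported on $S$ with $\sigma y^\top Gy<0$. Then $q((Gy)_S)=\frac\sigma2y^\top Gy<0$, so $f((Gy)_S)>0$. Lemma 3 applies with $T=1$ and gives $\liminf f(Y_t)/t>0$. The claim follows because $f$ is Lipschitz. Q.E.D.

## Appendix B: Benchmarks and Main Set-up

*Proof of Proposition 1.* In these cases, $\mu^{\mathsf M}$ and $\mu^{\mathsf H}$ are both positive if $\Gamma=\mathsf B$ and both negative if $\Gamma=\mathsf W$. Every coordinate of every $v(x)$ has this sign. Hence all balanced pairs have $S=\emptyset$, and all workloads are regular. By Lemma 4, $L_t/t$ approaches a compact subset of the corresponding open orthant. Q.E.D.

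*Proof of Theorem 1.* Let $x=(\theta,\dots,\theta)$ and $S=N$. Then $v(x)=0$ and $F=N$, so the pair is balanced and nondegenerate for all workloads. Lemma 5 with $\sigma=1$ gives both parts.

For a complete unweighted network, $G$ is the all-ones matrix, which is positive semidefinite. Any other connected unweighted network contains DMs $i,j,k$ such that $j$ is linked to $i$ and $k$, while $i$ and $k$ are not linked. The vector $y$ with entries $1,-1,1$ at $i,j,k$ and zeros elsewhere has $y^\top Gy=-1$. Q.E.D.

*Proof of Theorem 2.* We first prove convergence to an equilibrium. We then exclude the unstable equilibria, and finally show that each stable one can be reached.

*Step 1.* Let $E$ be the set of vectors $v(x)$ with $x$ an equilibrium. Suppose that two equilibria $x$ and $x'$ have the same sign pattern of $v$. Then $y=z(x)-z(x')$ makes the right-hand side of (3) vanish, so $v(x)=v(x')$. Hence $E$ is finite.

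Define the continuous functions

$$\Phi(u)\triangleq\tfrac\sigma2u^\top G^\dagger u,\qquad\psi(u)\triangleq\min_{x\in[0,1]^n}\sigma z(x)\cdot u,\qquad\Delta(u)\triangleq2\Phi(u)-\psi(u).$$

The minimum in $\psi$ is attained exactly when $x_i=1$ wherever $u_i>0$ and $x_i=0$ wherever $u_i<0$. For $u=v(x)$, we have $2\Phi(u)=\sigma z(x)\cdot u$. It follows that $\Delta\ge0$ on $K$, and that its zeros in $K$ are precisely the points of $E$.

Let $u_t=GX_t/t$. This sequence is bounded, it satisfies $\|u_{t+1}-u_t\|\le C/t$, and it differs from $L_t/t$ by $L_0/t$. By Lemma 4, almost surely all its limit points lie in $K$.

Let $Q_t=\frac\sigma2X_t^\top GX_t=t^2\Phi(u_t)$. Then $Q_{t+1}-Q_t=\sigma\xi_{t+1}\cdot GX_t+O(1)$. Whenever $|(GX_t)_i|>\ell+|L_{i,0}|$, DM $i$ uses the rule that attains the minimum in $\psi(GX_t)$. The other coordinates contribute bounded terms. Therefore $\sigma m_t\cdot GX_t=t\psi(u_t)+O(1)$, and

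$$\Phi(u_{t+1})-\Phi(u_t)=\frac{Q_{t+1}-Q_t-(2t+1)\Phi(u_t)}{(t+1)^2}=-\frac{\Delta(u_t)}t+\zeta_t. \tag{7}$$

Here $\zeta_t$ is a martingale difference of size $O(1/t)$ plus a term of size $O(1/t^2)$. Thus $\sum_t\zeta_t$ converges almost surely.

We claim that $\Phi(u_t)$ converges. If not, choose a nondegenerate interval $[a,a']$ strictly between its lower and upper limits and disjoint from the finite set $\Phi(E)$. Since limit points lie in $K$, for large $t$ we have $\Delta(u_t)>0$ whenever $\Phi(u_t)\in[a,a']$. The increments of $\Phi(u_t)$ vanish, and so do the tails of $\sum_t\zeta_t$. By (7), $\Phi(u_t)$ cannot cross $[a,a']$ upward infinitely often, which is a contradiction.

Now suppose that a limit point $u$ has $\Delta(u)>0$. Then there is $\eta>0$ such that, for infinitely many $t$, $\Delta(u_s)\ge\Delta(u)/2$ for all $s\in[t,(1+\eta)t]$. By (7), $\Phi(u_s)$ falls by at least a fixed positive amount over each late window of this kind. This contradicts its convergence. Hence all limit points lie in $E$. Since $E$ is finite and the steps of $u_t$ vanish, $L_t/t$ converges to some $v^*\in E$.

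*Step 2.* Fix an equilibrium $x$, and put $v=v(x)$ and $S=\{i:v_i=0\}$. On the event $\{v^*=v\}$, each DM $j\notin S$ is a believer or a skeptic according to the sign of $v_j$. On this event, the actual process therefore coincides, from some time on, with the $(S,x_{N\setminus S})$-process.

Suppose that $S\neq\emptyset$. For each deterministic $t_0$, run that frozen process from $L_{t_0}$ with the same tasks and signals. The conclusions of Lemma 5 hold almost surely for all $t_0$ at once. If $x$ is unstable, part 2 of the lemma contradicts $L_{S,t}/t\to0$, so $\mathbb P(v^*=v)=0$. If $x$ is stable, part 1 shows that every DM in $S$ hesitates almost surely on $\{v^*=v\}$.

*Step 3.* Let $x$ be stable and let $k$ be large. By steering toward $kz(x)$, with positive probability there is a deterministic time $t_0$ at which $\|L_{t_0}-kv\|\le C$, where $C$ does not depend on $k$. In particular, $\|L_{S,t_0}\|\le C$.

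Run the $(S,x_{N\setminus S})$-process from this state. Applying (3) to $y=X_{t_0+t}-X_{t_0}-tz(x)$ gives

$$\|L_{t_0+t}-(k+t)v\|\le C\big(1+\|L_{S,t_0+t}\|+\|M_{t_0+t}-M_{t_0}\|\big).$$

We now use the moment bound of Lemma 5 (if $S\ne\emptyset$), Azuma's inequality and a union bound over $t$. They yield a constant $H$, independent of $k$, such that with probability at least $1/2$,

$$\|L_{t_0+t}-(k+t)v\|\le H+t^{2/3}\quad\text{for all }t\ge0.$$

For $k$ large enough, this bound keeps every $j\notin S$ above $\ell$ forever if $v_j>0$, and below $-\ell$ forever if $v_j<0$. The frozen and actual processes then coincide, and $v^*=v$. Hence $\mathbb P(v^*=v)>0$. Q.E.D.

## Appendix C: Implications

By Theorem 2, it suffices to consider a stable equilibrium $x$. The DMs who hesitate form the set $S=\{i:v_i(x)=0\}$. Believers have $x_i=1$, and skeptics have $x_i=0$.

*Proof of Corollary 1.* If $i$ and all DMs linked to her are believers, then $v_i=D_i\mu^{\mathsf M}<0$, which is a contradiction. If they are all skeptics, then $v_i=D_i\mu^{\mathsf H}>0$, which is again a contradiction. Part 2 follows from Theorems 1 and 2.

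For part 3, let $i,j\in S$ be linked, and let $y$ have entries $1$ and $-1$ at $i$ and $j$ and zeros elsewhere. Then $y^\top Gy=0$. Since $G_S$ is positive semidefinite, $(Gy)_S=0$. By (3), $Gy=0$, so rows $i$ and $j$ of $G$ are equal. Q.E.D.

*Proof of Corollary 2.* Here $\sigma=-1$ and $g_{ii}=1$, so stability requires $S=\emptyset$. The stable equilibria are thus the indicators of sets $I$ for which $v_i>0$ on $I$ and $v_i<0$ outside $I$. By (2), these are the stated inequalities. Q.E.D.

*Proof of Theorem 3.* Let $\langle\cdot,\cdot\rangle$ be the inner product weighted by $\pi$, for which $P$ is self-adjoint. Put $\phi=\sum_i\pi_ix_i$. Then $\pi(\text{believers})\le\phi$ and $\pi(\text{skeptics})\le1-\phi$, and each inequality has slack at most $\pi(S)$. By (2),

$$x_i>0\ \Rightarrow\ (Px)_i\le\theta,\qquad\qquad x_i<1\ \Rightarrow\ (Px)_i\ge\theta. \tag{8}$$

*Step 1.* By (8), $\bar\theta\phi\le\langle x,P\bar x\rangle=\langle Px,\bar x\rangle\le1-\phi$, so $\phi\le1/(2-\theta)$. In the same way, $\theta(1-\phi)\le\langle\bar x,Px\rangle=\langle P\bar x,x\rangle\le\phi$, so $1-\phi\le1/(1+\theta)$.

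To see that the bounds are sharp, take a clique of $k$ DMs. Link each of them to $k'$ further DMs who have no other links, and let workloads be equal. Let $x$ be the indicator of the clique. If $k/(k+k')<\theta<k/(k+1)$, then $x$ is an equilibrium with $S=\emptyset$. The clique has mass

$$\frac{k(k+k')}{k(k+k')+k'(k+1)},$$

which tends to $1/(2-\theta)$ as $k\to\infty$ with $k/(k+k')\uparrow\theta$. The strict inequalities survive a small perturbation to regular workloads, and Theorem 2 then gives this outcome positive probability. Exchanging $(x,\theta)$ with $(\bar x,\bar\theta)$ treats the second bound.

*Step 2.* We use the argument behind Hoffman's ratio bound (see Haemers 2021). Splitting a vector $y$ into its mean and the remainder gives

$$\langle y,Py\rangle\ge(\mathbb E_\pi y)^2-\rho\operatorname{Var}_\pi(y). \tag{9}$$

For $y_i=x_i-\theta$, (8) implies $\langle y,Py\rangle\le0$. Since $\operatorname{Var}_\pi(y)\le1/4$, we obtain $|\phi-\theta|\le\sqrt\rho/2$.

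For $y$ the indicator of $S$, part 3 of Corollary 1 implies $\langle y,Py\rangle\le\tau\pi(S)$. Then (9) gives $\pi(S)^2\le(\rho+\tau)\pi(S)$, so $\pi(S)\le\rho+\tau$. Combining the two estimates proves part 2. Q.E.D.

*Proof of Corollary 3.* The rows of $G$ are distinct, so by Corollary 1 no two hesitating DMs are linked. Hence at most two DMs hesitate.

Put $s=\sum_j\lambda_j(x_j-\theta)$, and let $i'$ denote the partner of $i$. Then

$$D_i\big((Px)_i-\theta\big)=s-\lambda_{i'}(x_{i'}-\theta).$$

If $s\ge1$, this quantity is positive for every $i$. Then $x=0$ by (8), so $s<0$, which is a contradiction. The case $s\le-1$ is excluded in the same way. Thus $\sum_j\lambda_jx_j$ is within 1 of $\theta\Lambda$, and $\sum_j\lambda_j\bar x_j$ is within 1 of $\bar\theta\Lambda$. The hesitating DMs contribute at most 2 to each sum. Q.E.D.
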